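\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{An Elementary Regret Analysis for Time-Varying Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic regret bounds of Zhou and Shroff for restarted and sliding-window GP-UCB. One argument covers both algorithms. Its linear algebra involves only finite kernel matrices, and its probability consists of a scalar Gaussian integral and one use of Markov's inequality. No concentration theorem is quoted, and there is no feature expansion, passage to the limit, stopping time or union bound. The resulting bounds are slightly stronger than the original ones: the drift term loses a factor $\sqrt{\gamma_H}$, and neither algorithm needs a $\ln T$ in its confidence width.
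\end{abstract}

\section{Introduction}
In Bayesian optimization, a learner tries to maximize an unknown function from noisy values at points of its own choosing. The standard method is GP-UCB~\cite{srinivas,chowdhury}, which maximizes an upper confidence bound built from a Gaussian process (GP) model. When the function drifts, old data become misleading and must be forgotten. Forgetting rules were analyzed for GP sample paths in~\cite{bogunovic16} and for linear rewards in~\cite{cheung,russac,zhao20,zhao21}.

Zhou and Shroff~\cite{zhou} bounded the dynamic regret of periodic restarts (R-GP-UCB) and of a sliding window (SW-GP-UCB) for rewards in a reproducing kernel Hilbert space (RKHS). Their proof passes to Mercer features and bounds the drift through the norm of a product of operators. It controls the noise by quoting a self-normalized inequality for restarts, and by a separate truncation argument for the window. Better rates have since been obtained with different algorithms~\cite{hong,iwazaki}.

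Later work shortens parts of this proof. The drift analysis for linear rewards was simplified in~\cite{wang}. Drift can also be viewed as misspecification~\cite{hu}, whose effect on the GP mean is bounded in~\cite[Lemma~2]{bogunovic21}. The self-normalized inequality~\cite{abbasi11,abbasi12} has been rederived in Hilbert space by truncation and Fatou's lemma~\cite{whitehouse}, and kernel confidence bounds have been obtained from GP and likelihood mixtures~\cite{flynn,kirschner}. The shortest route we know of combines such a confidence theorem with the misspecification bound and a union bound. That route leaves a $\ln T$ in the width, so it falls short of the restart theorem as stated in~\cite{zhou}.

This paper contributes the following.
\begin{itemize}
\item We prove both theorems of~\cite{zhou} from first principles, through a single error bound. The drift takes one Cauchy--Schwarz inequality. The noise takes one Schur complement identity, which gives both a bound uniform over the domain and the supermartingale that controls it.
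\item We never ask for the confidence intervals to hold simultaneously. A determinant inequality shows that the amount by which they fail is small in expectation. This gives the restart bound with its stated $\ln(1/\delta)$, and improves $\ln(T/\delta)$ to $\ln(1/\delta)$ for the sliding window.
\end{itemize}

\section{Problem Statement and Preliminaries}
The model is that of~\cite{zhou}. In round $t=1,\dots,T$ the learner picks $x_t$ in a compact set $\X\subset\Real^d$ and sees $y_t=f_t(x_t)+\eta_t$. The functions $f_t$ are fixed and unknown. With $\F_{t-1}$ generated by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$, the noise satisfies
\begin{equation}\label{eq:subg}
\E[e^{\theta\eta_t}\mid\F_{t-1}]\le e^{\theta^2R^2/2}\quad\text{for all }\theta\in\Real.
\end{equation}

\textbf{Regularity Assumptions.} The kernel $k$ is continuous and not identically zero, and $k(x,x)\le1$. Each $f_t$ lies in its RKHS $\Hk$, with $\norm{f_t}_\Hk\le B$. Since $f(x)=\langle f,k(\cdot,x)\rangle_\Hk$, we have $\norm{f}_\infty\le\norm{f}_\Hk$ on $\Hk$.

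\textbf{Time-varying Assumptions.} We require
\[
\sum_{t=1}^{T-1}\norm{f_{t+1}-f_t}_\infty\le P_T .
\]
This is implied by the budget of~\cite{zhou}, which uses $\norm{\cdot}_\Hk$. The dynamic regret is $\Reg(T)=\sum_{t=1}^T\big(f_t(x_t^*)-f_t(x_t)\big)$, where $x_t^*$ maximizes $f_t$.

\textbf{Surrogate Model.} Fix $\lambda>0$. For a list $A=(z_1,\dots,z_n)$ of points of $\X$, with repetitions allowed, let $K_A=[k(z_i,z_j)]_{i,j}$ and $k_A(x)=[k(z_i,x)]_i$. Define
\begin{align*}
G_A&=K_A+\lambda I, & a_A(x)&=G_A^{-1}k_A(x),\\
D_A&=\det(G_A/\lambda), & \sigma_A^2(x)&=k(x,x)-k_A(x)^\top a_A(x).
\end{align*}
Given a vector $Y$ of rewards observed at $A$, the GP posterior at $x$ has mean $a_A(x)^\top Y$ and variance $\sigma_A^2(x)$. For the empty list these are $0$ and $k(x,x)$, and $D_A=1$. The maximum information gain is
\[
\gamma_n=\max_{A\in\X^n}\tfrac12\ln D_A ,
\]
which is positive for $n\ge1$. Throughout, $\norm{\cdot}$ is the Euclidean norm, $c=2(1+\lambda)$, $\rho=R/\sqrt\lambda$, and
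\[
b_n(\delta)=B+\rho\sqrt{2\gamma_n+2\ln(1/\delta)} .
\]

\section{Main Results}
We recall the two algorithms and then state their guarantees with explicit constants.

\subsection{Algorithms}
In round $t$, both algorithms compute the posterior mean $\mu_{t-1}$ and standard deviation $\sigma_{t-1}$ from the last $n_t$ observations only, and play
\begin{equation}\label{eq:ucb}
x_t\in\argmax_{x\in\X}\ \mu_{t-1}(x)+\beta_t\sigma_{t-1}(x).
\end{equation}
R-GP-UCB with reset interval $H$ has $n_t=(t-1)\bmod H$. SW-GP-UCB with window size $w$ has $n_t=\min\{t-1,w\}$. Given $\delta\in(0,1)$, we allow any widths with
\begin{equation}\label{eq:width}
b_{n_t}(\delta)\le\beta_t\le\bar\beta\qquad(1\le t\le T).
\end{equation}
This includes the widths used in the proofs of~\cite{zhou}, which are $b_{n_t}(\delta)$ for restarts and $b_{\min\{t,w\}}(\delta/T)$ for the window.

\subsection{Regret Bounds}
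In $O(\cdot)$ statements the surrogate model $(k,\lambda)$ is fixed, and the constant depends on nothing else.

\begin{thm}\label{thm:R}
Let $1\le H\le T$ and assume~\eqref{eq:width}. With probability at least $1-\delta$, R-GP-UCB satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le 2\sqrt{\frac{c\gamma_1}{\lambda}}\,H^{3/2}P_T
+4(\bar\beta+2\rho)\,T\sqrt{\frac{c\gamma_H}{H}} .
\end{equation}
In particular, for $\beta_t=b_{n_t}(\delta)$,
\[
\Reg(T)=O\Big(\sqrt{\gamma_H}\,H^{3/2}P_T+b_H(\delta)\,T\sqrt{\gamma_H/H}\Big).
\]
\end{thm}

\begin{thm}\label{thm:S}
Let $1\le w\le T$ and assume~\eqref{eq:width}. With probability at least $1-\delta$, SW-GP-UCB satisfies~\eqref{eq:main} with $w$ in place of $H$. In particular, if $\bar\beta\le b_w(\delta/T)$,
\[
\Reg(T)=O\Big(\sqrt{\gamma_w}\,w^{3/2}P_T+b_w(\delta/T)\,T\sqrt{\gamma_w/w}\Big).
\]
\end{thm}

\noindent\textbf{Remark.} (1) The two $O(\cdot)$ bounds are Theorems~1 and~2 of~\cite{zhou}. They follow from~\eqref{eq:main} because $\gamma_1\le\gamma_H$ and $\rho\le b_H(\delta)/\sqrt{2\gamma_1+2\ln(1/\delta)}$. The constant depends on $\lambda$ alone if $\delta\le1/2$ or $\max_xk(x,x)=1$.

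(2) The confidence event in~\cite[Lemma~1]{zhou} concerns one restart period, but is used there for all periods at once. A union bound would replace $\delta$ by $\delta/\lceil T/H\rceil$ in both the width and the regret. Theorem~\ref{thm:R} shows that this change is unnecessary.

(3) Take $\beta_t=b_{n_t}(\delta)$. Choosing $H$ or $w$ of order $\sqrt{\gamma_TT/(1+P_T)}$ in~\eqref{eq:main} gives regret $\widetilde O(\gamma_T^{3/4}(1+P_T)^{1/4}T^{3/4})$. (If this choice is outside $[1,T]$, the trivial bound $2BT$ suffices.) For unknown $P_T$, the choice $\sqrt{\gamma_TT}$ gives $\widetilde O(\gamma_T^{3/4}(1+P_T)T^{3/4})$. The exponent of $\gamma_T$ in~\cite{zhou} is $7/8$. For linear rewards the exponent $3/4$ already appears in~\cite{wang}.

(4) The pseudocode of~\cite{zhou}, unlike its proofs, has the width $B+R\sqrt{2(\gamma+1+\ln(1/\delta))}$, with $\gamma=\gamma_{n_t}$ or $\gamma_{\min\{t,w\}}$. For $\lambda\ge1$ this satisfies~\eqref{eq:width} with $\bar\beta=O(b_H(\delta))$ or $O(b_w(\delta))$, so it is covered too.\footnote{The pseudocode also initializes $\sigma_0=0$, which makes the query arbitrary when $n_t=0$. By~\eqref{eq:sum} with $n=1$, such a round costs at most $2B\sqrt{c\gamma_1}$, so the order of the bound is unchanged.} For small $\lambda$ the factor $1/\sqrt\lambda$ in $\rho$ cannot be omitted.\footnote{Take $\X=\{0,1\}$, $k(x,x')=\mathbf 1\{x=x'\}$, $f_t(x)=x$, $B=R=1$, $\lambda=1/4$ and fixed $\delta$. Let the noise be independent $\mathcal N(0,1)$ at $1$ and zero at $0$, and break ties toward $1$. Since $\gamma_H\le\ln(1+4H)$, the pseudocode widths are at most $\bar\beta=(1+o(1))\sqrt{2\ln H}$. With probability $H^{-5/16-o(1)}$ the first reward of a period is below $-\sqrt5\bar\beta/4$. The index of $1$ then stays negative, and $0$ is played until the next restart. By the law of large numbers, $\lim_{T\to\infty}\Reg(T)/T\ge H^{-5/16-o(1)}$, which is not $O(H^{-1/2}\ln H)$.}

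\section{Proofs of Theorems}
We first derive three standard facts about kernel matrices. We then state one error bound, deduce Theorem~\ref{thm:R} from it, and prove it. Theorem~\ref{thm:S} needs nothing further.

\subsection{Kernel Matrix Identities}
Let $A=(z_1,\dots,z_n)$. First (cf.~\cite[Prop.~1]{vakili}),
\begin{equation}\label{eq:var}
\sigma_A^2(x)=\min_{a\in\Real^n}\Big\{\big\lVert k(\cdot,x)-\sum_ia_ik(\cdot,z_i)\big\rVert_\Hk^2+\lambda\norm a^2\Big\},
\end{equation}
with the minimum at $a_A(x)$. Indeed, the expression in braces is $k(x,x)-2a^\top k_A(x)+a^\top G_Aa$. Hence adding points to $A$ cannot increase $\sigma_A^2(x)$, and $0\le\sigma_A^2(x)\le k(x,x)\le1$.

Second, let $A'$ be $A$ followed by $m$ copies of $x$. The Schur complement of $G_A$ in $G_{A'}$ is $\lambda I_m+\sigma_A^2(x)\mathbf 1\mathbf 1^\top$, so
\begin{equation}\label{eq:det}
D_{A'}=D_A\big(1+m\sigma_A^2(x)/\lambda\big).
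\end{equation}
In particular, $\gamma_n$ is nondecreasing.

Third, $s\le(1+\lambda)\ln(1+s/\lambda)$ for $s\in[0,1]$. Applying~\eqref{eq:det} one point at a time therefore gives, as in~\cite{srinivas},
\begin{equation}\label{eq:sum}
\sum_{i=1}^n\sigma^2_{(z_1,\dots,z_{i-1})}(z_i)\le(1+\lambda)\ln D_A\le c\gamma_n .
\end{equation}
The case $n=1$ says that $k(x,x)\le c\gamma_1$ for all $x$.

\subsection{Proof of Theorem~\ref{thm:R}}
The next lemma holds for any deterministic $n_t\le t-1$. Its inequality has no failure event. All of the probability is in the bound on $\E M_t$.

\begin{lemma}\label{lem:est}
Fix $t$, and let $n=n_t$ and $\Delta_t=\sum_{s=t-n}^{t-1}\norm{f_{s+1}-f_s}_\infty$. There is a random variable $M_t\ge0$ with $\E M_t\le1$ such that, for all $x\in\X$,
\[
|\mu_{t-1}(x)-f_t(x)|\le b_n(\delta)\,\sigma_{t-1}(x)+\varepsilon_t,
\]
where
\[
\varepsilon_t=\sqrt{\frac{c\gamma_1n}{\lambda}}\,\Delta_t
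+\rho\,\delta M_t\sqrt{\frac{c\gamma_n}{n\vee1}} .
\]
\end{lemma}

Apply the lemma at $x_t^*$, then~\eqref{eq:width} and~\eqref{eq:ucb}, then the lemma at $x_t$:
\begin{align}
f_t(x_t^*)&\le\mu_{t-1}(x_t)+\beta_t\sigma_{t-1}(x_t)+\varepsilon_t\nonumber\\
&\le f_t(x_t)+2\bar\beta\sigma_{t-1}(x_t)+2\varepsilon_t.\label{eq:inst}
\end{align}
Cut the rounds into $N=\lceil T/H\rceil\le2T/H$ consecutive blocks of length $H$, the last possibly shorter. We use only this property of the forgetting rule:
\begin{equation}\label{eq:memory}
(t-1)\bmod H\ \le\ n_t\ \le\ H .
\end{equation}

By the right inequality, each $\norm{f_{s+1}-f_s}_\infty$ occurs in at most $H$ of the $\Delta_t$, so $\sum_t\Delta_t\le HP_T$.

By the left inequality, the data used in round $t$ include all earlier rounds of its block. Extra data can only lower the variance, so~\eqref{eq:sum} and Cauchy--Schwarz in each block give
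\[
\sum_{t=1}^T\sigma_{t-1}(x_t)\le N\sqrt{cH\gamma_H}.
\]

The left inequality also shows that $S=\sum_tM_t/\sqrt{n_t\vee1}$ satisfies
\[
\E S\le N\sum_{j=0}^{H-1}\frac1{\sqrt{j\vee1}}\le2N\sqrt H .
\]
By Markov's inequality, $\delta S\le2N\sqrt H$ with probability at least $1-\delta$. On this event, summing~\eqref{eq:inst} yields
\[
\Reg(T)\le2\sqrt{\frac{c\gamma_1}{\lambda}}\,H^{3/2}P_T+2(\bar\beta+2\rho)N\sqrt{cH\gamma_H},
\]
and~\eqref{eq:main} follows from $N\le 2T/H$.\qed

\begin{proof}[Proof of Lemma~\ref{lem:est}]
If $n=0$, take $M_t=1$ and use $|f_t(x)|\le B\sqrt{k(x,x)}$. Otherwise let $s$ range over $t-n,\dots,t-1$, and put $A=(x_s)_s$ and $\xi=(\eta_s/R)_s$. (If $R=0$ there is no noise, and we put $\xi=0$.) Write $a=a_A(x)$, $\sigma=\sigma_A(x)$ and $g=k(\cdot,x)-\sum_sa_sk(\cdot,x_s)$. Then
\begin{align}
\mu_{t-1}(x)-f_t(x)={}&-\langle f_t,g\rangle_\Hk+\sum_sa_s(f_s-f_t)(x_s)\nonumber\\
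&+R\,a^\top\xi.\label{eq:split}
\end{align}
By~\eqref{eq:var}, $\norm g_\Hk\le\sigma$ and $\lambda\norm a^2\le\sigma^2\le c\gamma_1$. Also $\norm{f_s-f_t}_\infty\le\Delta_t$. By Cauchy--Schwarz, the first two terms of~\eqref{eq:split} are at most $B\sigma$ and $\sqrt{c\gamma_1n/\lambda}\,\Delta_t$ in absolute value.

For the third term, define
\[
Q=\norm\xi^2-\lambda\,\xi^\top G_A^{-1}\xi,\qquad M_t=e^{Q/2}/\sqrt{D_A}.
\]
We use two claims, proved below.

\begin{claim}\label{clm:noise}
$(a^\top\xi)^2\le\sigma^2Q/\lambda$ for every $x$, and $\E M_t\le1$.
\end{claim}

\begin{claim}\label{clm:det}
For every list $A$ of $n\ge1$ points and every $x$,
\[
D_A\,\sigma_A^2(x)\le\frac{c\gamma_n}{n}\,e^{2\gamma_n+1}.
\]
\end{claim}

Since $y\le e^{y-1}$ for all real $y$, and $e^Q=M_t^2D_A$,
\[
Q-2\gamma_n-2\ln(1/\delta)\le\delta^2M_t^2D_A\,e^{-2\gamma_n-1}.
\]
Multiply by $\sigma^2$ and use Claim~\ref{clm:det} to get
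\[
\sigma^2Q\le\sigma^2\big(2\gamma_n+2\ln(1/\delta)\big)+\delta^2M_t^2\,c\gamma_n/n .
\]
Claim~\ref{clm:noise} and subadditivity of the square root now give
\[
R\,|a^\top\xi|\le\big(b_n(\delta)-B\big)\sigma+\rho\,\delta M_t\sqrt{c\gamma_n/n}.
\]
Adding the bounds on the three terms proves the lemma.

\textbf{Proof of Claim~\ref{clm:noise}.} The formula for $Q$ makes sense for any list and any real vector of the same length. Its value is always nonnegative, because $G_A\succeq\lambda I$. Append a point $x$ to $A$ and a number $v$ to $\xi$, and put $p=a_A(x)^\top\xi$ and $u=\sigma_A^2(x)/\lambda$. The Schur complement of $G_A$ is $\lambda(1+u)$, so by block inversion $\xi^\top G_A^{-1}\xi$ grows by $(v-p)^2/(\lambda(1+u))$. The new value of $Q$ is thus
\begin{equation}\label{eq:step}
Q'=Q+v^2-\frac{(v-p)^2}{1+u}.
\end{equation}

If $u>0$, the choice $v=-p/u$ gives $0\le Q'=Q-p^2/u$. If $u=0$, then $a_A(x)=0$ by~\eqref{eq:var}, so $p=0$. In both cases $p^2\le uQ$, which is the first assertion.

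For the second, build $A$ and $\xi$ from the empty list by appending $(x,v)=(x_s,\xi_s)$ for $s=t-n,\dots,t-1$. The quantity $e^{Q/2}/\sqrt{D_A}$ starts at $1$ and ends at $M_t$. By~\eqref{eq:step} and~\eqref{eq:det}, step $s$ multiplies it by
\[
\frac{e^{v^2/2}}{\sqrt{1+u}}\,e^{-\frac{(v-p)^2}{2(1+u)}}
=\E_{\theta\sim\mathcal N(p,u)}\big[e^{\theta v-\theta^2/2}\big].
\]
After division by $\sqrt{2\pi}\,e^{v^2/2}$, this equality says that $\mathcal N(p,1+u)$ is the convolution of $\mathcal N(p,u)$ and $\mathcal N(0,1)$. Here $p$, $u$ and all earlier factors are $\F_{s-1}$-measurable. By~\eqref{eq:subg} and Tonelli's theorem, the factor has mean at most $1$ given $\F_{s-1}$. Hence $\E M_t\le1$.

\textbf{Proof of Claim~\ref{clm:det}.} We first check that $\gamma_j/j$ is nonincreasing. Take a list attaining $\gamma_{j+1}$. By~\eqref{eq:det}, its determinant $e^{2\gamma_{j+1}}$ is a product of one factor per point, and some factor is at most $e^{2\gamma_{j+1}/(j+1)}$. Moving that point to the end preserves the determinant and cannot increase the point's factor. Deleting it then shows $\gamma_j\ge\frac{j}{j+1}\gamma_{j+1}$.

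Now append $m=\lfloor n/(2\gamma_n)\rfloor$ copies of $x$ to $A$. Since $2\gamma_{n+m}\le2\gamma_n(1+m/n)\le2\gamma_n+1$, identity~\eqref{eq:det} gives
\[
D_A\big(1+m\sigma_A^2(x)/\lambda\big)\le e^{2\gamma_n+1}.
\]
The claim follows because $\sigma_A^2(x)\le1$ implies
\[
1+\frac{m\sigma_A^2(x)}{\lambda}\ge\frac{(m+1)\sigma_A^2(x)}{1+\lambda}\ge\frac{n\,\sigma_A^2(x)}{c\gamma_n}.\qedhere
\]
\end{proof}

Several of these ingredients are known. The bound on the second term of~\eqref{eq:split} is that of~\cite[Lemma~2]{bogunovic21}. The variable $M_t$ is the mixture supermartingale of~\cite{abbasi11,abbasi12}, and its one-step factorization is an instance of sequential mixing~\cite{flynn,kirschner}. Following the increments of a quadratic error, as in~\eqref{eq:step}, goes back at least to~\cite{dani}. The monotonicity of $\gamma_j/j$ is a form of the Sz\'asz and Han inequalities~\cite{cover}. Markov's inequality is applied to accumulated confidence failures in~\cite{mandl}, for rewards drawn from a GP. We have not seen Claim~\ref{clm:det}, or the remainder term it yields in Lemma~\ref{lem:est}, in earlier work.

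\subsection{Proof of Theorem~\ref{thm:S}}
The sliding window has $n_t=\min\{t-1,w\}$, which is deterministic and satisfies~\eqref{eq:memory} with $H=w$. The proof of~\eqref{eq:main} used nothing else about $n_t$.\qed

\smallskip
For the larger widths $b_{\min\{t,w\}}(\delta/T)$ of~\cite{zhou}, even Claim~\ref{clm:det} can be skipped. With probability at least $1-\delta$ we have $\sum_tM_t\le T/\delta$. Then $Q\le2\gamma_{n_t}+2\ln(T/\delta)$ in every round, and by Claim~\ref{clm:noise} the width absorbs the whole noise term.

\section{Conclusion}
The regret bounds for R-GP-UCB and SW-GP-UCB both follow from one error inequality whose random remainder has a small mean. Proving it takes only finite kernel matrices and a scalar Gaussian integral. The same proof covers every deterministic forgetting rule that satisfies~\eqref{eq:memory}, under a sup-norm variation budget and with widths that do not depend on the horizon.

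\begin{thebibliography}{99}

\bibitem{srinivas}
N.~Srinivas, A.~Krause, S.~M. Kakade, and M.~Seeger, ``Gaussian process optimization in the bandit setting: No regret and experimental design,'' in \emph{ICML}, 2010.

\bibitem{chowdhury}
S.~R. Chowdhury and A.~Gopalan, ``On kernelized multi-armed bandits,'' in \emph{ICML}, 2017.

\bibitem{bogunovic16}
I.~Bogunovic, J.~Scarlett, and V.~Cevher, ``Time-varying Gaussian process bandit optimization,'' in \emph{AISTATS}, 2016.

\bibitem{cheung}
W.~C. Cheung, D.~Simchi-Levi, and R.~Zhu, ``Learning to optimize under non-stationarity,'' in \emph{AISTATS}, 2019.

\bibitem{russac}
Y.~Russac, C.~Vernade, and O.~Capp\'e, ``Weighted linear bandits for non-stationary environments,'' in \emph{NeurIPS}, 2019.

\bibitem{zhao20}
P.~Zhao, L.~Zhang, Y.~Jiang, and Z.-H. Zhou, ``A simple approach for non-stationary linear bandits,'' in \emph{AISTATS}, 2020.

\bibitem{zhao21}
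P.~Zhao and L.~Zhang, ``Non-stationary linear bandits revisited,'' arXiv:2103.05324, 2021.

\bibitem{zhou}
X.~Zhou and N.~Shroff, ``No-regret algorithms for time-varying Bayesian optimization,'' arXiv:2102.06296, 2021.

\bibitem{hong}
K.~Hong, Y.~Li, and A.~Tewari, ``An optimization-based algorithm for non-stationary kernel bandits without prior knowledge,'' in \emph{AISTATS}, 2023.

\bibitem{iwazaki}
S.~Iwazaki and S.~Takeno, ``Near-optimal algorithm for non-stationary kernelized bandits,'' arXiv:2410.16052, 2024.

\bibitem{wang}
J.~Wang, P.~Zhao, and Z.-H. Zhou, ``Revisiting weighted strategy for non-stationary parametric bandits,'' in \emph{AISTATS}, 2023.

\bibitem{hu}
Z.~Hu, Y.~Yao, J.~Zhang, and Z.~Zhou, ``Dynamic regret for non-stationary linear bandits via misspecification reductions,'' arXiv:2607.02891, 2026.

\bibitem{bogunovic21}
I.~Bogunovic and A.~Krause, ``Misspecified Gaussian process bandit optimization,'' in \emph{NeurIPS}, 2021.

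\bibitem{abbasi11}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' in \emph{NeurIPS}, 2011.

\bibitem{abbasi12}
Y.~Abbasi-Yadkori, ``Online learning for linearly parametrized control problems,'' Ph.D. dissertation, University of Alberta, 2012.

\bibitem{whitehouse}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas, ``On the sublinear regret of GP-UCB,'' arXiv:2307.07539, 2023.

\bibitem{flynn}
H.~Flynn and D.~Reeb, ``Tighter confidence bounds for sequential kernel regression,'' arXiv:2403.12732, 2024.

\bibitem{kirschner}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y, ``Confidence estimation via sequential likelihood mixing,'' arXiv:2502.14689, 2025.

\bibitem{vakili}
S.~Vakili, N.~Bouziani, S.~Jalali, A.~Bernacchia, and D.-S. Shiu, ``Optimal order simple regret for Gaussian process bandits,'' in \emph{NeurIPS}, 2021.

\bibitem{dani}
V.~Dani, T.~P. Hayes, and S.~M. Kakade, ``Stochastic linear optimization under bandit feedback,'' in \emph{COLT}, 2008.

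\bibitem{cover}
T.~M. Cover and J.~A. Thomas, ``Determinant inequalities via information theory,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~9, no.~3, pp.~384--392, 1988.

\bibitem{mandl}
M.~Mandl and H.~Kekkonen, ``Sharper regret bounds for time-varying Gaussian process bandits with constant exploration,'' arXiv:2608.18863, 2026.

\end{thebibliography}

\end{document}
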